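\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{\bf THE TWO-THIRDS LAW OF FINANCIAL FRICTION\\ IN MARKETS WITH MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal growth rate of a long-only portfolio of one stock and one bond with proportional friction $\gamma$, when the log-returns are any bounded stationary ergodic sequence of small amplitude $\delta$. There is a threshold $g_c\in[0,\infty]$ for the ratio $\gamma/\delta$. Below it the growth rate diverges as $\delta\to0$. Above it, if the limiting volatility is positive, we find a necessary and sufficient condition for the two-thirds law of diffusion theory to hold at all Merton fractions in $(0,1)$. The law then holds with $\gamma-g_c\delta$ in place of $\gamma$. At the threshold, under further moment, tail and mixing assumptions, we obtain a scaling function and a continuum of new exponents. One of them is $6/5$, with a prefactor given by the first Painlev\'e equation.
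\end{abstract}

\section{Introduction}

This paper asks how much of the diffusion theory of small transaction costs survives when returns have memory. For a geometric Brownian stock, a proportional friction $\gamma$ lowers the optimal growth rate from its frictionless value $\lambda_0$ to $\lambda_0-K\gamma^{2/3}$, to leading order. Aurell and Muratore-Ginanneschi~\cite{AM} derived this law by a Fokker--Planck argument and observed that the time scale of optimal rebalancing is very long. They closed by suggesting that the diffusion solution should therefore apply to any noise that looks Gaussian and uncorrelated on that scale.

We examine this suggestion for a long-only portfolio of one stock and one bond. The log-returns are $\delta r_t+\delta^2\nu$, where $r$ is any bounded stationary ergodic sequence with mean zero. We mainly take $\gamma=g\delta$ with $g$ fixed. This is the regime of the numerical example in~\cite{AM}, where the friction and the daily volatility are both one percent. The rebalancing time is then of order $\delta^{-4/3}$ steps, so a central limit theorem has ample time to take effect. Nevertheless the central limit theorem is not the right criterion. There are three results.

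First, every such market has a threshold $g_c\in[0,\infty]$, and for $g<g_c$ the growth rate is of order $1/\delta$ (Theorem~\ref{t:below}). The threshold can be positive for returns that are exactly uncorrelated, and independent beyond two steps.

Second, suppose that $g>g_c$ and that the limiting volatility is positive. The growth rate is
\[
\lambda_0-(K+o(1))\,(\gamma-g_c\delta)^{2/3}
\]
at every Merton fraction in $(0,1)$ if and only if the volatility satisfies one condition on its memory (Theorem~\ref{t:above}). No Markov property or mixing rate is assumed. The condition fails when the autocovariance of the squared innovations decays like $n^{-\beta}$ with $\beta\le1/2$.

Third, we resolve the transition at $g=g_c$, assuming constant conditional moments of the innovations and tail and mixing conditions on the return forecast (Theorem~\ref{t:critical}). The exponent $2/3$ is replaced there by $(2\alpha+4)/(3\alpha+2)$, where $\alpha$ describes the edge of the distribution of the forecast.

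\medskip
The growth criterion is due to Kelly~\cite{Kelly}, and the diffusion problem with friction was solved in~\cite{TKA}. The two-thirds law is proved in~\cite{SS,GMS} and extended, rigorously or formally, to general It\^o dynamics and several assets in~\cite{ST,PST,KM,CRT}. These works keep the price model fixed as $\gamma\to0$. Fast stochastic volatility is studied in~\cite{BS}, and convergence of optimal investment at fixed friction in~\cite{BDD}. Costs comparable with one price step go back to Kusuoka's work on replication~\cite{Kusuoka}. For the general theory of growth with friction in discrete time see~\cite{BET}.

Several ingredients are borrowed. The splitting of returns into a martingale difference and the increment of a forecast is Gordin's~\cite{Gordin}, and is standard in market microstructure~\cite{Hasbrouck}. Our description of $g_c$ is a stationary analogue of the martingale within the spread of Jouini and Kallal~\cite{JK}. Comparing a cumulative forecast with the cost is discussed in~\cite{LDPB}. The limit problem at the threshold resembles models with trading at Poisson times~\cite{RZ,GC}. The proofs use perturbed test functions~\cite{Kushner}, and one dyadic estimate is in the spirit of~\cite{MW}. To our knowledge the shifted law, the criterion for its validity and the critical exponents are new.

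\section{Stocks, bonds and forecasts}

In this section we define the market and its threshold, and rewrite the dynamics in terms of a price whose noise is a martingale.

Let $\mathsf T$ be an invertible, ergodic, measure-preserving map of a probability space. The investor's information is an increasing filtration $\cF_t=\mathsf T^{-t}\cF_0$, with conditional expectations $E_t$. By a \emph{stationary sequence} we mean $x_t=x_0\circ\mathsf T^t$ with $x_0\in L^2(\cF_0)$. The bond has price one, and the stock follows
\begin{equation}
S_t=S_{t-1}\exp(\delta r_t+\delta^2\nu),
\end{equation}
where $r$ is a bounded stationary sequence with mean zero and $\nu$ is a constant. One step lasts a time $\delta^2$. At each date the investor may either buy at $e^{\gamma}S_t$ or sell at $e^{-\gamma}S_t$. Strategies are adapted and self-financing, and both holdings are nonnegative. If $W_t$ is the wealth valued at $S_t$, with $W_0=1$, the optimal growth rate is
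\begin{equation}
\lambda(\delta,\gamma)=\sup\ \limsup_{N\to\infty}\frac{E\log W_N}{N\delta^2}.
\end{equation}

The memory of a stationary sequence $f$ will be measured by what can be earned from betting on it at cost $c\ge0$:
\begin{equation}\label{e:Theta}
\Theta_f(c)=\sup_{x\ \text{stationary}}E\Big[x_0f_1-\tfrac12x_0^2-c\,|x_1-x_0|\Big].
\end{equation}
This function is nonnegative, nonincreasing and lower semicontinuous.

\begin{lemma}\label{l:dual}
$\Theta_f(c)$ is the minimum of $\frac12Ee_0^2$ over all sequences
\begin{equation}\label{e:decomp}
e_t=E_t[f_{t+1}+\chi_{t+1}-\chi_t],\qquad \chi\text{ stationary},\quad|\chi_t|\le c .
\end{equation}
The minimizing $e$ satisfies $Ee_0f_1=2\Theta_f(c)+c\,E|e_1-e_0|$ and $\|e\|_\infty\le\|f\|_\infty$.
\end{lemma}

\begin{proof}
A minimizer $\chi$ exists by weak compactness in $L^2$. For every stationary $x$,
\[
Ex_0f_1=Ex_0e_0+E\chi_1(x_1-x_0),
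\]
so $\Theta_f(c)\le\frac12Ee_0^2$. The first-order condition for $\chi$ says that it maximizes $E\chi_1(e_1-e_0)$, with $e$ held fixed, under the constraint $|\chi|\le c$. That maximum is $cE|e_1-e_0|$. Hence $x=e$ gives equality, and the stated identity follows. The maximizer in \eqref{e:Theta} is unique by strict concavity, and truncating it at $\pm\|f\|_\infty$ cannot lower the objective. This gives the bound on $e$.
\end{proof}

The \emph{threshold} of the market is
\begin{equation}
g_c=\inf\{c\ge0:\Theta_r(c)=0\}\in[0,\infty].
\end{equation}
Suppose that it is finite. Then $\Theta_r(g_c)=0$, and Lemma~\ref{l:dual} provides a stationary sequence $\xi$ with $|\xi_t|\le g_c$ such that
\begin{equation}
m_t=r_t+\xi_t-\xi_{t-1}
\end{equation}
is a bounded martingale difference sequence. We call $\xi$ the \emph{forecast} and $m$ the \emph{innovations}. The essential supremum and infimum of $\xi_0$ are $\pm g_c$, since otherwise adding a constant would lower the threshold. Two stationary sequences that turn $r$ into martingale differences in this way differ by a stationary martingale, and hence by a constant. In particular, if $\sum_{j\ge1}E_tr_{t+j}$ converges uniformly, it equals $\xi_t$ up to a constant and $g_c$ is half its range.

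Put $\sigma^2=Em_0^2$ and assume $\sigma>0$. By the martingale invariance principle the log-price converges to a Brownian motion with volatility $\sigma$ and drift $\nu$. So \emph{every} market with a finite threshold is Gaussian and uncorrelated on long time scales. With $q(l)=l(1-l)$, the constants of the limiting diffusion are
\begin{equation}
l_*=\frac12+\frac{\nu}{\sigma^2},\quad \lambda_0=\frac{\sigma^2l_*^2}{2},\quad q_*=q(l_*),\quad D=\frac{\sigma^2q_*^2}{2},\quad d=\Big(\frac{3D}{\sigma^2}\Big)^{1/3},\quad K=\frac{\sigma^2d^2}{2}.
\end{equation}
We use the Merton fraction $l_*\in(0,1)$ as a parameter in place of $\nu$. The constant $K$ is the one found in~\cite{AM}. From now on
\[
f_t=m_t^2-\sigma^2,\qquad v_t=E_tf_{t+1}.
\]

We now value the stock at $\hat S_t=S_te^{\delta\xi_t}$. This changes $\log W_t$ by at most $g_c\delta$, and so does not affect growth rates. The log-return of $\hat S$ is $y_t=\delta m_t+\delta^2\nu$. Let $l_t$ and $l_t^+$ be the fractions of wealth in stock, at this valuation, before and after trading at date $t$. With $\Phi(l,y)=\log(1-l+le^y)$, the next price move adds $\Phi(l_t^+,y_{t+1})$ to log-wealth and gives
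\begin{equation}\label{e:l}
l_{t+1}=\partial_y\Phi(l_t^+,y_{t+1})=l_t^++\delta\,q(l_t^+)\,m_{t+1}+O(\delta^2).
\end{equation}
Taylor's formula yields, uniformly in $l\in[0,1]$,
\begin{equation}\label{e:step}
\delta^{-2}E_t\Phi(l,y_{t+1})=\lambda_0-\frac{\sigma^2}{2}(l-l_*)^2+\frac12q(l)v_t+\frac\delta6q(l)(1-2l)E_tm_{t+1}^3+O(\delta^2).
\end{equation}
A trade at price $\hat S_te^{c}$ conserves wealth valued at that price. It therefore lowers log-wealth by $\cC_t=\Phi(l_t^+,c)-\Phi(l_t,c)$, that is
\begin{equation}\label{e:cost}
\cC_t=\big(1+O(\gamma+\delta)\big)\,(\gamma\mp\delta\xi_t)\,|l_t^+-l_t|,
\end{equation}
with the upper sign for a purchase and the lower sign for a sale. Predictability has become a fluctuating cost, whose lowest value is $\gamma-g_c\delta$.

\section{Long-term growth away from the threshold}

We first state what happens on the two sides of the threshold. The proofs occupy the rest of the section. The letter $C$ denotes positive constants that do not depend on $\delta$ or $\gamma$.

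\begin{theorem}\label{t:below}
If $0\le g<g_c$, then $C^{-1}\delta^{-1}\le\lambda(\delta,g\delta)\le C\delta^{-1}$ for all small $\delta$.
\end{theorem}

\begin{theorem}\label{t:above}
Suppose that $g_c<\infty$ and $\sigma>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Theta_f(c)=o(c^{-2/3})$ as $c\to\infty$.
\item[(ii)] For every $l_*\in(0,1)$ and every $g>g_c$, as $\gamma\to0$ with $0<g\delta\le\gamma$,
\begin{equation}\label{e:law}
\lambda(\delta,\gamma)=\lambda_0-(K+o(1))\,(\gamma-g_c\delta)^{2/3}.
\end{equation}
\item[(iii)] There is $g>g_c$ such that $\lambda(\delta,g\delta)\le\lambda_0+o(\delta^{2/3})$ for every $l_*\in(0,1)$.
\end{itemize}
\end{theorem}

Under (i), the unshifted diffusion formula is thus correct when $g_c=0$ or $\gamma/\delta\to\infty$. The next statement relates (i) to familiar quantities.

\begin{corollary}\label{c:memory}
In the setting of Theorem~\ref{t:above}, condition (i) holds if $\|E_0f_n\|_2=o(n^{-1/3})$. It fails if $Ef_0f_n\asymp n^{-\beta}$ for large $n$, with $0<\beta\le1/2$. If moreover $\beta<1/2$, $g>g_c$ and $l_*\ne1/2$, then for every small $\delta$
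\[
\lambda(\delta,g\delta)-\lambda_0\ge C^{-1}\delta^{2\beta/(2-\beta)}
\]
for at least one of the Merton fractions $l_*$ and $1-l_*$.
\end{corollary}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem~\ref{t:below}]
Since $\Theta_r(g)>0$, some stationary $x$ has $Ex_0r_1>gE|x_1-x_0|$. After truncating and rescaling we may take $|x|\le1/2$. Value the stock at $S_t$, so that \eqref{e:cost} holds with $\xi=0$, and choose $l_t^+=\frac12+x_t$. We have $\Phi(l,y)\ge ly$ and
\[
|l_t^+-l_t|\le|x_t-x_{t-1}|+\delta|r_t|+\delta^2|\nu|.
\]
The expected gain per step is therefore at least $\delta\,(Ex_0r_1-gE|x_1-x_0|)-C\delta^2$. Conversely, no step gains more than $\delta|r_t|+\delta^2|\nu|$.
\end{proof}

\subsection{A balance equation}

Write $\av{A_t}=N^{-1}\sum_{t=1}^NEA_t$. In relations between such averages we omit terms that vanish as $N\to\infty$ at fixed $\delta$. The growth rate of a strategy over $N$ steps is $G=\delta^{-2}\av{\Phi(l_t^+,y_{t+1})-\cC_t}$.

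Let $h$ be a length scale with $h\to0$ and $\delta/h\to0$. Put
\[
z_t=\frac{l_t-l_*}{h},\qquad z_t^+=\frac{l_t^+-l_*}{h},\qquad \Delta_t=|z_t^+-z_t|,\qquad p=\frac{\delta^2}{h^2}.
\]
Inside averages $z$ stands for $z_t^+$. The rescaled unit costs of buying and selling are
\[
\kappa_t^\up=h^{-3}(\gamma-\delta\xi_t),\qquad\kappa_t^\dn=h^{-3}(\gamma+\delta\xi_t),
\]
and $\kappa_t$ denotes the one actually paid. A \emph{test function} is a function $\varphi\in C^4(\mathbb R)$ whose derivatives of orders two to four are bounded. By \eqref{e:cost}, the benefit of a trade as measured by $\varphi$ is
\begin{equation}\label{e:Gamma}
\Gamma_t:=\varphi(z_t)-\varphi(z_t^+)-h^{-4}\cC_t=\varphi(z_t)-\varphi(z_t^+)-(1+o(1))\,\kappa_t\Delta_t .
\end{equation}
From \eqref{e:l} and $q(l_t^+)=q_*+O(h|z_t^+|)$ we get
\[
E_t\varphi(z_{t+1})-\varphi(z_t^+)=p\Big[\big(D+\tfrac12q_*^2v_t\big)\varphi''(z_t^+)+O\big((h+\delta/h)(1+|z_t^+|)\big)\Big].
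\]
The average of the left side telescopes to $\av{\varphi(z_t)-\varphi(z_t^+)}$. Combining this with \eqref{e:step} gives, uniformly over all strategies,
\begin{equation}\label{e:balance}
\begin{split}
G={}&\lambda_0-h^2\av{\frac{\sigma^2}{2}z^2+D\varphi''(z)-\frac{\Gamma_t}{p}}+\av{k(l_t^+)v_t}\\
&+\frac\delta6\av{q(l_t^+)(1-2l_t^+)\,m_{t+1}^3}+o(h^2)\av{1+|z|},
\end{split}
\end{equation}
where $k(l)=\frac12q(l)-\frac12h^2q_*^2\,\varphi''((l-l_*)/h)$. The first two derivatives of $k$ are bounded uniformly in $h$.

The term containing $k$ is the gain from timing the volatility. The next lemma shows that condition (i) makes it negligible, even when the volatility is correlated with past returns.

\begin{lemma}\label{l:vol}
Assume (i). Let $g>g_c$, let $\gamma\to0$ with $g\delta\le\gamma$, and take $h^3=\gamma-g_c\delta$. Then, uniformly over all strategies,
\begin{equation}\label{e:balance2}
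\frac{\lambda_0-G}{h^2}=\av{\frac{\sigma^2}{2}z^2+D\varphi''(z)-\frac{\Gamma_t}{p}}+o(1)\av{1+z^2+\frac{\Delta_t}{p}}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\delta\le Ch^3$, the third-moment term in \eqref{e:balance} is $o(h^2)$. Let $\chi^c,e^c$ be minimizers in Lemma~\ref{l:dual}, and put $\rho(c)=\|\chi_1^c-E_0\chi_1^c\|_2$. Any bounded stationary $b$ satisfies
\[
\|b_1-E_0b_1\|_2^2=Eb_0^2-E(E_0b_1)^2\le2\|b\|_\infty\|E_0b_1-b_0\|_2 .
\]
For $b=\chi^{2c}-\chi^c$ we have $E_0b_1-b_0=e_0^{2c}-e_0^c$, so the right side is at most $12c\sqrt{2\Theta_f(c)}=o(c^{2/3})$. Summing the square roots shows that $\rho(c)=o(c^{1/3})$ along powers of two.

By \eqref{e:decomp}, $v_t=e_t^c+\chi_t^c-E_t\chi_{t+1}^c$ and $Ee_t^c=0$. Summation by parts gives
\[
\av{k(l_t^+)v_t}=\av{(k(l_t^+)-k(l_*))e_t^c}+\av{\chi_t^c\,(k(l_t^+)-k(l_t))}+\av{\chi_t^c\,(k(l_t)-k(l_{t-1}^+))}.
\]
By \eqref{e:l}, the last increment of $k$ is a bounded $\cF_{t-1}$-measurable multiple of $\delta m_t$, plus $O(\delta^2)$. Against $m_t$ we may replace $\chi_t^c$ by $\chi_t^c-E_{t-1}\chi_t^c$. Hence
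\[
\big|\av{k(l_t^+)v_t}\big|\le C\Big(h\av{z^2}^{1/2}\Theta_f(c)^{1/2}+ch\av{\Delta_t}+\delta\rho(c)+c\delta^2\Big).
\]
Fix $\epsilon\in(0,1)$ and let $c$ be the largest power of two not exceeding $\epsilon h^3/\delta^2$. Then $c\to\infty$, and
\[
\Theta_f(c)^{1/2}=o(\delta^{2/3}/h)=o(h),\qquad ch\le\epsilon h^2/p,\qquad\delta\rho(c)=o(h\delta^{1/3})=o(h^2),\qquad c\delta^2\le h^3 .
\]
As $\epsilon$ is arbitrary, \eqref{e:balance2} follows.
\end{proof}

\subsection{The deep pit}

We prove that (i) implies (ii). That (ii) implies (iii) is immediate. Keep $h$ as in Lemma~\ref{l:vol}, so that
\begin{equation}\label{e:kappa}
1\le\kappa_t^\up\le1+C(g_c-\xi_t),\qquad1\le\kappa_t^\dn\le1+C(g_c+\xi_t).
\end{equation}
The ``deep pit'' of~\cite{AM} confines $z$ to $[-d,d]$. Its relative value function is the even function $\varphi_0$ with $\varphi_0''=\frac{\sigma^2}{2D}(d^2-z^2)_+$. Let $\varphi_\eta$ be its convolution with a smooth even probability density on $[-\eta,\eta]$, where $\eta>0$ is small. Then $|\varphi_\eta'|\le1$, $\varphi_\eta'=\operatorname{sign}z$ for $|z|\ge d+\eta$, and
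\begin{equation}\label{e:pit}
\frac{\sigma^2}{2}z^2+D\varphi_\eta''(z)=\max\Big(K,\frac{\sigma^2}{2}z^2\Big)+O(\eta).
\end{equation}

\emph{No strategy does better than \eqref{e:law}.} Take $\varphi=(1-\eta)\varphi_\eta$. By \eqref{e:Gamma} and \eqref{e:kappa}, $\Gamma_t\le-\eta\Delta_t/2$ for small $\gamma$. The first average in \eqref{e:balance2} is then at least
\[
K-C\eta+\frac\eta2\av{\sigma^2z^2+\Delta_t/p}.
\]
The last term absorbs the error. Thus $\liminf h^{-2}(\lambda_0-\lambda)\ge K-C\eta$.

\emph{A strategy that nearly attains \eqref{e:law}.} Take $\varphi=(1+\eta)\varphi_\eta+\eta z^2/2$ and $u(z)=M(|z|-d-2\eta)_+$. Choose $M$ so large that, for all $z$,
\begin{equation}\label{e:super}
\frac{\sigma^2}{2}z^2+D\varphi''(z)-\frac\eta2|z|\,u(z)\le K+C\eta-\eta z^2,
\end{equation}
with $C$ independent of $\eta$. For $|z|\le d+3\eta$ this follows from \eqref{e:pit}. For larger $|z|$ it follows from $u(z)\ge M\eta|z|/(d+3\eta)$.

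Divide time into blocks of $n$ dates, and let $\bar z$ be the position just before a block. In that block we make one trade towards zero, of size $np\,u(\bar z)$. We make it at the first date at which its unit cost is at most $1+\eta$. If there is no such date, we call the block bad and trade at its last date. The forecast comes arbitrarily close to each of $\pm g_c$ with positive probability. By \eqref{e:kappa} and ergodicity, a block is therefore bad with probability at most $\pi_n$, where $\pi_n\to0$ and $\pi_n$ does not depend on $\delta$ or $\gamma$.

For fixed $n$, the price moves within a block displace $z$ by $O(n\delta/h)=o(1)$, and $npM=o(1)$. So $z=\bar z+o(1)(1+|\bar z|)$ throughout the block. If $u(\bar z)>0$, then $z$ keeps its sign and $|z|\ge\max(d+\eta,|\bar z|/2)$. In that case the trade is feasible, $|\varphi'|\ge1+\eta+\eta|\bar z|/2$ along it, and
\[
\Gamma_t\ge np\,u(\bar z)\Big(\frac\eta2|\bar z|-C\mathbf 1_{\rm bad}-o(1)\Big).
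\]
Insert this and \eqref{e:super} in \eqref{e:balance2}, and use the Cauchy--Schwarz inequality on the bad blocks. The result is
\[
\frac{\lambda_0-G}{h^2}\le K+C\eta-\eta\av{z^2}+\big(CM\sqrt{\pi_n}+o(1)\big)\av{1+z^2}.
\]
For $n$ large this gives $\limsup h^{-2}(\lambda_0-\lambda)\le K+C\eta$. Letting $\eta\to0$ proves (ii).\qed

\subsection{Volatility with long memory}

It remains to show that (iii) implies (i). A correlation between returns and later volatility can help or hurt the investor. We cancel it by treating the drifts $\nu$ and $-\nu$ together.

\begin{lemma}\label{l:gain}
Fix $g>g_c$ and $\bar l<1/2$. There is a constant $C$ with the following property. For each $l_*\in(0,\bar l\,]$ and all sufficiently small $\delta$, the mean of $\lambda(\delta,g\delta)-\lambda_0$ over the two markets with Merton fractions $l_*$ and $1-l_*$ is at least
\[
C^{-1}q_*\,\Theta_f(C/\delta)-Cq_*^{4/3}\delta^{2/3}.
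\]
\end{lemma}

\begin{proof}
In this proof the constants $C$ do not depend on $l_*$. We use the log-odds $\zeta=\log(l/(1-l))$, to which a price move simply adds $y_t$. Let $\zeta_*$ correspond to $l_*$, and write $Q(\zeta)=q(l)=dl/d\zeta$. The function $Q$ is even, and $Q'(\zeta_*)=q_*(1-2l_*)$. Within distance one of $\pm\zeta_*$, both $Q$ and its first four derivatives are bounded by $Cq_*$.

Put $H=(\delta/q_*)^{1/3}$ and $X_0=0$. Let $X_t$ be the point of $[-H,H]$ nearest to $X_{t-1}+\delta m_t$, and let $\Pi_t$ be the distance between the two. Since $X_t^2\le(X_{t-1}+\delta m_t)^2-2H\Pi_t$, we have $\av{\Pi_t}\le\sigma^2\delta^2/(2H)$. Freezing $X$ over blocks of $n$ dates gives
\[
\big|\av{X_t^2v_t}\big|\le H^2\,E\Big|\frac1n\sum_{t=1}^nv_t\Big|+CnH\delta .
\]
Hence $\av{X_t^2v_t}=o(H^2)$ by the ergodic theorem.

Let $e$ be the minimizer in Lemma~\ref{l:dual} at a level $c$ to be chosen, and let $\epsilon>0$ satisfy $\epsilon\|f\|_\infty\le1/2$. In the two markets we trade at each date to the log-odds
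\[
\zeta_t=\pm(\zeta_*+\epsilon e_t)+X_t .
\]
Each trade changes the log-odds by at most $\Pi_t+\epsilon|e_t-e_{t-1}|+\delta^2|\nu|$. By \eqref{e:cost},
\[
\delta^{-2}\av{\cC_t}\le Cq_*\big(\delta/H+\epsilon\,\delta^{-1}E|e_1-e_0|+\delta\big).
\]
The squared distance of $l_t^+$ from the Merton fraction is at most $Cq_*^2(\epsilon^2e_t^2+H^2)$. Because $Q$ is even, the mean of $q(l_t^+)$ over the two markets is
\[
\tfrac12\sum_\pm Q(\zeta_*+\epsilon e_t\pm X_t)=q_*+q_*(1-2l_*)\,\epsilon e_t+\tfrac12Q''(\zeta_*)X_t^2+O\big(q_*(\epsilon^2e_t^2+H^4)\big).
\]
Now apply \eqref{e:step} and Lemma~\ref{l:dual}. The mean of $G-\lambda_0$ over the two markets is at least
\begin{multline*}
q_*\Big[\frac{(1-2l_*)\epsilon}{2}\big(2\Theta_f(c)+cE|e_1-e_0|\big)-C\epsilon^2\Theta_f(c)-\frac{C\epsilon}{\delta}E|e_1-e_0|\Big]\\
-Cq_*^2H^2-Cq_*\delta/H-o(\delta^{2/3}).
\end{multline*}
Take $\epsilon$ small and $c$ a large multiple of $1/\delta$, both independent of $l_*$. The claim follows.
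\end{proof}

If (i) fails, then $\limsup\delta^{-2/3}\Theta_f(C/\delta)>0$. For $l_*$ small enough, the lower bound in Lemma~\ref{l:gain} then exceeds a positive multiple of $\delta^{2/3}$ along a sequence $\delta\to0$. This contradicts (iii) and completes the proof of Theorem~\ref{t:above}.\qed

\begin{proof}[Proof of Corollary~\ref{c:memory}]
The choice $\chi_t=\sum_{j=1}^nE_tf_{t+j}$ in \eqref{e:decomp} gives $\Theta_f(n\|f\|_\infty)\le\frac12\|E_0f_{n+1}\|_2^2$. This proves the first statement.

For the others, let $a_t$ be the average of $f$ over the last $n$ dates, and let $x_t$ be $\epsilon$ times the average of $a$ over the last $n$ dates. For large $n$ we have $Ea_0^2\le Cn^{-\beta}$ and $Ex_0f_1\ge C^{-1}\epsilon n^{-\beta}$. Also $x_1-x_0=\epsilon(a_1-a_{1-n})/n$. Therefore
\[
\Theta_f(c)\ge\epsilon n^{-\beta}\big(C^{-1}-C\epsilon-Cc\,n^{\beta/2-1}\big).
\]
Take $\epsilon$ small and $n$ a large multiple of $c^{2/(2-\beta)}$. This yields $\Theta_f(c)\ge C^{-1}c^{-2\beta/(2-\beta)}$ for large $c$. The exponent $2\beta/(2-\beta)$ is at most $2/3$ when $\beta\le1/2$, so (i) fails. It is less than $2/3$ when $\beta<1/2$, and Lemma~\ref{l:gain} then gives the last statement.
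\end{proof}

\section{Long-term growth at the threshold}

At $\gamma=g_c\delta$ the loss in \eqref{e:law} vanishes. What remains is the cost of waiting for an extreme forecast. To compute it we take $0<g_c<\infty$, $\sigma>0$ and $l_*\in(0,1)$, and assume the following.
\begin{itemize}
\item[(A1)] $E_0m_1^2$ and $E_0m_1^3$ are constants.
\item[(A2)] For some $A,\alpha>0$ and both signs, $P(\pm\xi_0\ge g_c-y)\sim Ay^\alpha$ as $y\downarrow0$.
\item[(A3)] Extreme forecasts cannot be foreseen: $\|P(|\xi_1|\ge g_c-y\mid\cF_0)\|_\infty\to0$ as $y\downarrow0$.
\item[(A4)] There are $\psi_n\to0$ such that $|P(\xi_n\in B\mid\cF_0)-P(\xi_0\in B)|\le\psi_nP(\xi_0\in B)$ for all large $n$ and all Borel sets $B$.
\end{itemize}
We fix $s\in\mathbb R$ and look at the window
\begin{equation}\label{e:window}
\gamma=g_c\delta+sh^3,\qquad h=\delta^{(\alpha+2)/(3\alpha+2)}.
\end{equation}
With this choice $h^3/\delta\to0$ and $p=(h^3/\delta)^\alpha$. Both unit costs are at least $s$, and their sum tends to infinity. Put
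\[
F(y)=\frac{A}{\alpha+1}(y-s)_+^{\alpha+1}.
\]
By (A2), for either unit cost $\kappa$ and each fixed $M$,
\begin{equation}\label{e:rate}
P(\kappa\le y)=(1+o(1))\,p\,F'(y)\qquad\text{uniformly in }y\le M .
\end{equation}

\subsection{A model problem}

Equation \eqref{e:rate} suggests a Brownian particle that can be moved only at Poisson times, with offers of unit cost at most $y$ arriving at rate $F'(y)$ for each direction. The derivative $Y$ of its relative value function should then solve
\begin{equation}\label{e:ode}
DY''=F(Y)-F(-Y)-\sigma^2z,\qquad Y(0)=0 .
\end{equation}
We use this picture only as motivation.

\begin{lemma}\label{l:ode}
Equation \eqref{e:ode} has exactly one solution on $\mathbb R$ with $Y(z)=o(z)$ as $z\to\infty$. It is odd, $Y'>0$, and $Y\to\infty$ and $Y'\to0$ as $z\to\infty$.
\end{lemma}

\begin{proof}
The function $\tilde F(y)=F(y)-F(-y)$ is odd, $C^1$ and nondecreasing, and $\tilde F'\to\infty$. Solutions of \eqref{e:ode} are therefore odd. If one solution has a larger initial slope than another, their difference is convex for $z\ge0$ and grows at least linearly. This gives uniqueness.

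For $L>0$, minimize $\int_0^L\big(\frac D2Y'^2+\int_0^Y\tilde F-\sigma^2zY\big)dz$ subject to $Y(0)=0$. This convex problem yields a solution $Y^L$ on $[-L,L]$. Its derivative $V^L$ vanishes at $\pm L$ and satisfies
\[
D(V^L)''-\tilde F'(Y^L)V^L=-\sigma^2 .
\]
By the maximum principle $V^L>0$ inside. The comparison of slopes above then shows that $Y^L$ and $V^L$ increase with $L$ for $z\ge0$.

Given $\epsilon>0$, choose $C_\epsilon>0$ with $\tilde F(\epsilon z+C_\epsilon)>\sigma^2z$ for all $z\ge0$. The function $Y^L-\epsilon z-C_\epsilon$ cannot have a positive maximum at $0$, at $L$ or in between. So $Y^L\le\epsilon z+C_\epsilon$, and $Y^L$ converges to a solution $Y=o(z)$ with $Y'>0$. If $Y$ were bounded we would have $Y''\to-\infty$, which is impossible. Thus $Y\to\infty$.

Finally, given $R>0$, there is $z_0$ such that $\tilde F'(Y^L)\ge R$ on $[z_0,L]$ for all large $L$. There the maximum principle gives $V^L\le\sigma^2/R+Y'(z_0)e^{-\sqrt{R/D}\,(z-z_0)}$. Hence $Y'\to0$.
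\end{proof}

Define
\begin{equation}\label{e:Lambda}
I(z)=\int_{-\infty}^zF(Y(u))\,du+\int_z^\infty F(-Y(u))\,du,\qquad\Lambda(s)=DY'(0)-I(0).
\end{equation}
Integrating \eqref{e:ode} once gives the Hamilton--Jacobi--Bellman equation of the model problem,
\begin{equation}\label{e:hjb}
\frac{\sigma^2}{2}z^2+DY'(z)-I(z)=\Lambda(s).
\end{equation}
For $s\ge0$ we have $I(0)=0$, so $\Lambda(s)>0$.

The model problem matches the shifted law: $\Lambda(s)\sim Ks^{2/3}$ as $s\to\infty$. Indeed $DY'=\Lambda-\sigma^2z^2/2$ until $Y$ reaches $s$, and $Y'>0$ forces $\Lambda>Ks^{2/3}$. Suppose that $\Lambda\ge(1+\eta)Ks^{2/3}$ for a fixed $\eta>0$. Then $Y$ reaches $s$ at some $z_1\le ds^{1/3}$, with slope at least $\eta Ks^{2/3}/D$. Since $DY''\ge-\sigma^2z$, it follows that $Y(z_1+1)\ge s+C^{-1}s^{2/3}$ for large $s$. This contradicts the bound $Y\le s+z+C$, which the proof of Lemma~\ref{l:ode} gives with $C$ independent of $s\ge0$.

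\subsection{The full stock and bond problem}

\begin{theorem}\label{t:critical}
Let $0<g_c<\infty$, $\sigma>0$ and $l_*\in(0,1)$, and assume (A1)--(A4). For every $s\in\mathbb R$, with $\gamma$ as in \eqref{e:window},
\[
\lambda(\delta,\gamma)=\lambda_0+\lambda_1\delta-\big(\Lambda(s)+o(1)\big)\,\delta^{\frac{2\alpha+4}{3\alpha+2}},\qquad\lambda_1=\tfrac16q_*(1-2l_*)\,Em_0^3 .
\]
\end{theorem}

At $s=0$, rescaling \eqref{e:ode} gives
\[
\Lambda(0)=w'(0)\,\sigma^2\left[\frac{(\alpha+1)\sigma^2}{A}\Big(\frac{q_*^2}{2}\Big)^{\alpha+1}\right]^{\frac{2}{3\alpha+2}},
\]
where $w$ is the increasing sublinear solution of $w''=w^{\alpha+1}-x$ on $x\ge0$ with $w(0)=0$. For $\alpha=1$ the exponent of the loss is $6/5$, and this equation is the first Painlev\'e equation up to scaling. The same boundary value problem was studied by Holmes and Spence~\cite{HS}. Numerically $w'(0)\approx0.92$.

\begin{proof}
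By (A1), $v=0$ and the third-moment term in \eqref{e:balance} is $\lambda_1\delta+O(\delta h\av{|z|})$. Hence the rescaled loss of a strategy is
\begin{equation}\label{e:balance3}
\mathcal L:=\frac{\lambda_0+\lambda_1\delta-G}{h^2}=\av{\frac{\sigma^2}{2}z^2+D\varphi''(z)-\frac{\Gamma_t}{p}}+o(1)\av{1+|z|}.
\end{equation}

\emph{Step 1: test functions.} Take $L$ with $Y(L)>|s|+2$. Let $\vartheta$ be a smooth even cutoff with values in $[0,1]$ and compact support, equal to one on $[-L,L]$. Let $Y_L$ be the odd function with $Y_L'=\vartheta Y'$. We use test functions with $\varphi'(z)=Y_L(z)+\eta z$, where $\eta\ge0$. For $M>|s|$ let $F_M$ agree with $F$ up to $M$ and follow its tangent line afterwards. Put
\[
I_M(z)=\int_{-\infty}^zF_M(\varphi')\,du+\int_z^\infty F_M(-\varphi')\,du,\qquad U(z)=\frac{\sigma^2}{2}z^2+D\varphi''(z)-I_M(z).
\]
Both functions are even. For $0<|\epsilon|<1$ put
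\[
J_t(z)=\mathbf 1_{\{\kappa_t^\dn\le M\}}\int_{-\infty}^z(\varphi'-\kappa_t^\dn-\epsilon)_+\,du+\mathbf 1_{\{\kappa_t^\up\le M\}}\int_z^\infty(-\varphi'-\kappa_t^\up-\epsilon)_+\,du .
\]
For small $\delta$ at most one of the two indicators is nonzero, and we call their sum $O_t$. Thus $J_t(z)$ is the largest benefit of a trade from $z$ when costs are shifted by $\epsilon$ and offers above $M$ are ignored. We have $|J_t'|\le CO_t(1+|\varphi'|)$.

By \eqref{e:rate}, $E[\mathbf 1_{\{\kappa\le M\}}(y-\kappa)_+]=(1+o(1))pF_M(y)$ uniformly in $y$. The first integrand in $J_t$ vanishes for $u\le-L$ and the second for $u\ge L$, and $F_M$ is Lipschitz. It follows that $I_M\le C(1+z^2)$ and
\begin{equation}\label{e:meanJ}
|EJ_0(z)-pI_M(z)|\le C(|\epsilon|+o(1))\,p\,(1+z^2).
\end{equation}
Here and below $C$ may depend on $\varphi$ and $M$, but not on $\epsilon$ or on the integer $n$ introduced next.

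\emph{Step 2: averaging over the offers.} Fix $n\ge2$ large enough for (A4), with $\psi_n\le1$. Consider strategies for which
\begin{equation}\label{e:slow}
|\varphi'(z_{t-1}^+)|\le C(1+|z_{t-n}^+|),
\end{equation}
and put $B_t=\big|\int_{z_t}^{z_t^+}(1+|\varphi'|)\,du\big|$. We claim that
\begin{equation}\label{e:average}
\big|\av{J_t(z_t)}-p\av{I_M(z)}\big|\le C\big(|\epsilon|+\psi_n+o(1)\big)\,p\av{1+z^2}+o(1)\av{B_t}.
\end{equation}
Let $\chi_t(z)=\sum_{j=1}^{n-1}E_tJ_{t+j}(z)$, so that $E_{t-1}(J_t+\chi_t)=\chi_{t-1}+E_{t-1}J_{t-1+n}$. Evaluating at $z_{t-1}^+$ and averaging, we find
\[
\av{J_t(z_t)}-\av{E_tJ_{t+n}(z_t^+)}=\av{(J_t+\chi_t)(z_t)-(J_t+\chi_t)(z_{t-1}^+)}+\av{\chi_t(z_t^+)-\chi_t(z_t)}.
\]
By (A3), $\|E_tO_{t+j}\|_\infty\to0$ for $j\ge1$, so the last average is $o(1)\av{B_t}$. Since $|z_t-z_{t-1}^+|\le C\delta/h$, condition \eqref{e:slow} bounds the first average on the right by
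\[
C\,\frac\delta h\sum_{j=0}^{n-1}\av{(1+|z_{t-n}^+|)\,O_{t+j}}\le Cnp\,\frac\delta h\av{1+|z|}.
\]
Here we used $E_{t-n}O_{t+j}\le Cp$, which follows from (A4) and \eqref{e:rate}. Finally, (A4) gives $|E_tJ_{t+n}(z)-EJ_0(z)|\le\psi_nEJ_0(z)$. Together with \eqref{e:meanJ} this proves \eqref{e:average}.

\emph{Step 3: no strategy does better.} Take $\eta=0$, $M=\|Y_L\|_\infty+2$ and $\epsilon<0$. Then $\varphi'$ is bounded, so every strategy satisfies \eqref{e:slow}, and $B_t\le C\Delta_t$. For small $\delta$ the factor $(1+o(1))\kappa_t$ in \eqref{e:Gamma} is at least $\min(\kappa_t,M)-|\epsilon|/2$. Therefore
\[
\Gamma_t\le J_t(z_t)-\tfrac12|\epsilon|\Delta_t .
\]
The second term absorbs $o(1)B_t$. From \eqref{e:balance3} and \eqref{e:average},
\[
\mathcal L\ge\av{U(z)}-C\big(|\epsilon|+\psi_n+o(1)\big)\av{1+z^2}.
\]
We have $I_M(0)=I(0)$, and $I_M'=\tilde F(Y_L)\le\tilde F(Y)=I'$ for $z\ge0$. By \eqref{e:hjb}, $U\ge\Lambda(s)-D\sup_{z\ge L}Y'(z)$. Moreover $I_M$ grows only linearly, so $U\ge\sigma^2z^2/4-C$, and a small fraction of $U$ absorbs the quadratic error. Let $\delta\to0$, then $n\to\infty$ and $\epsilon\to0$, and then $L\to\infty$. We obtain $\liminf h^{-2}(\lambda_0+\lambda_1\delta-\lambda)\ge\Lambda(s)$.

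\emph{Step 4: a nearly optimal strategy.} Take $\eta\in(0,1)$, and choose $M_0>|s|$ with $\eta F'(M_0)>\sigma^2+2$. For $M\ge M_0$ and $z\ge0$, whatever the cutoff,
\[
I_M(z)\ge\int_0^zF_{M_0}(\eta u)\,du\sim\tfrac12\eta F'(M_0)z^2,\qquad\varphi''\le\|Y'\|_\infty+1 .
\]
We may therefore choose $L$ so that $U\le\min(\Lambda(s),-z^2)$ for $|z|\ge L$. Then take $M=\max(M_0,Y(L)+\eta L)$. On $[0,L]$ we have $I_M'=\tilde F(Y+\eta z)\ge I'$. Also $I_M(0)\ge I(0)-C_0\eta$, where $C_0$ depends only on $F$ and $Y$. Hence \eqref{e:hjb} gives $U\le\Lambda(s)+(C_0+D)\eta$ everywhere.

Take $\epsilon>0$ and use the following rule. If $\kappa_t^\dn\le M$ and $\varphi'(z_t)>\kappa_t^\dn+\epsilon$, sell until equality holds. If $\kappa_t^\up\le M$ and $-\varphi'(z_t)>\kappa_t^\up+\epsilon$, buy until equality holds. Every trade ends in a fixed bounded set of values of $z$. So for small $\delta$ the rule is feasible and satisfies \eqref{e:slow}. For this rule
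\[
\Gamma_t\ge J_t(z_t)+\tfrac12\epsilon\Delta_t,\qquad B_t\le J_t(z_t)+C\Delta_t\le C\epsilon^{-1}\Gamma_t .
\]
The term $o(1)\av{B_t}$ in \eqref{e:average} is thus $o(1)\av{\Gamma_t}$, and \eqref{e:balance3} gives
\[
\mathcal L\le\av{U(z)}+C\big(\epsilon+\psi_n+o(1)\big)\av{1+z^2}.
\]
The bound $U\le-z^2$ for $|z|\ge L$ absorbs the quadratic error. Let $\delta\to0$, then $n\to\infty$ and $\epsilon\to0$, and then $\eta\to0$. This gives the matching upper bound $\Lambda(s)$.
\end{proof}

\section{Dimensional analysis}

The exponents proved above can be recovered by a heuristic count. A holding interval of width $h$ is crossed in $n=h^2/\delta^2$ steps. Under (A2) the cheapest offer among these steps costs about $\gamma-g_c\delta+\delta n^{-1/\alpha}$. Equating this with $h^3$, as for a diffusion, gives the shifted law when $\gamma-g_c\delta$ dominates, and the scale \eqref{e:window} when it does not. The long rebalancing time thus acts twice. It makes sums of returns Gaussian, and it lets the investor wait for extremes of the forecast. The suggestion in~\cite{AM} takes account of the first effect only.

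The value $\beta=1/2$ has a similar origin. Averaged over $n$ steps, the variance fluctuates by $n^{-\beta/2}$, and so does the best fraction when $l_*\neq1/2$. For $\gamma$ of order $\delta$ the holding interval has width $n^{-1/4}$. The fluctuation fits inside the interval only if $\beta>1/2$.

Three examples show that all these effects occur. Each is taken with its natural filtration, and $0<b<1$.
\begin{itemize}
\item Let $r_t=\varepsilon_t+b\,\varepsilon_{t-1}\varepsilon_{t-2}$ with independent fair signs $\varepsilon_t$. The returns are uncorrelated, and independent beyond two steps. Here $\xi_t=b\,\varepsilon_t\varepsilon_{t-1}$ and $g_c=b$, and (i) holds. For $g<b$ the growth rate diverges. For $g>b$ the loss is asymptotically $(1-b/g)^{2/3}$ times the diffusion value.
\item Let $r_t=\varepsilon_t\sqrt{2+\operatorname{sign}Z_t}$, where $Z$ is an independent centred Gaussian sequence with covariance $(1+n^2)^{-\beta/2}$. These returns are martingale differences, so $g_c=0$. The arcsine formula gives $Ef_0f_n\asymp n^{-\beta}$. For $\beta\le1/2$ the law therefore fails at some Merton fraction, whatever $g>0$.
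\item Let $r_t=\varepsilon_t+b\,\varepsilon_{t-1}$, now with $\varepsilon_t$ independent and uniform on $[-1,1]$. Then $\xi_t=b\,\varepsilon_t$ and $\lambda_1=0$, and (A1)--(A4) hold with $\alpha=1$ and $A=1/(2b)$. At $\gamma=b\delta$ the loss is asymptotic to $\Lambda(0)\delta^{6/5}$. Other symmetric laws for $\varepsilon_t$ give every $\alpha>0$, and hence every exponent in $(2/3,2)$.
\end{itemize}

The effects need not be small. Take daily moves of $\pm1$ percent that form a symmetric Markov chain with one-day correlation $\varrho=0.05$. Then $g_c=\varrho/(1-\varrho)$, and the threshold friction is about five basis points. At a friction of ten basis points, the leading term in \eqref{e:law} is about forty percent below the diffusion value. As for long memory, the decay exponents reported for absolute returns lie between $0.2$ and $0.4$~\cite{Cont}. Squared innovations with such a decay would violate (i).

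The proof of Theorem~\ref{t:below} uses only square integrability of $r$, so it also covers Gaussian returns. A finite threshold makes $E_0r_1=\xi_0-E_0\xi_1$ bounded. A stationary Gaussian sequence with any nonzero autocorrelation therefore has $g_c=\infty$. We have not determined how fast $\gamma/\delta$ must then grow for the diffusion formula to be restored, nor have we treated leverage or several stocks.

\end{document}
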